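# The Parallel Complexity of the Unsplittable Stable Marriage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dean, Goemans and Immorlica showed that jobs of integer size at most $p$ can be assigned to machines stably and without splitting, if each machine may exceed its capacity by $p-1$. Their algorithm is sequential, and even classical stable marriage is conjectured to lie outside NC. We show that somewhat more congestion removes this obstacle. For $N$ agents with arbitrary strict preference lists, we find a stable unsplit assignment that congests each machine $j$, of capacity $c_j$, by at most $2p-2+\lceil\varepsilon(c_j+p)\rceil$. The algorithm is deterministic, uses a linear number of processors, and takes time polynomial in $\log N$ and $1/\varepsilon$. No blocking pair remains, no agent is set aside, and every job does at least as well as in any feasible fractional stable assignment. In particular, stable marriage is in NC once each woman may accept one extra man. The threshold is exact. For fixed $p$ and a fixed bound $C\ge 3p+1$ on the capacities, the problem is P-complete for congestion from $p-1$ to $2p-3$, equivalent to stable marriage at $2p-2$, and in NC from $2p-1$ on.

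## 1 Introduction

A clearinghouse that places doctors in hospitals treats stability as a firm requirement. A doctor and a hospital who would rather have each other than what they were given have a reason to leave the match. Quotas are softer, since a hospital with one place left can often find a second place for a couple. Dean, Goemans and Immorlica [8] built a model on this observation, in which jobs of size at most $p$ are assigned whole to machines. Their variant of the Gale-Shapley algorithm [12] finds a stable assignment that exceeds each capacity by at most $p-1$ when the data are integers. Every job receives a machine at least as good as any it could use in a feasible fractional stable assignment. This is an ordinal counterpart of the rounding theorem of Shmoys and Tardos [19].

In that result, congestion is what makes a stable assignment exist. We ask whether congestion also makes one easier to compute. A proposal can set off a long chain of rejections, and this appears to be inherent. Stable marriage is complete for the class CC of problems solved by comparator circuits, and CC is conjectured not to be contained in the parallel class NC [5, 15]. Exact stability also requires polynomially many rounds of distributed communication [14].

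Our main result (Theorem 2) is that this barrier disappears if each machine $j$ may be congested by
$$2p-2+\lceil\varepsilon(c_j+p)\rceil .$$
For $N$ agents with strict preference lists of any length, we give a deterministic algorithm whose parallel time is polynomial in $\log N$ and $1/\varepsilon$. For fixed $\varepsilon$ its total work is nearly linear. The assignment is exactly stable in the sense of [8] and gives every job the same guarantee relative to fractional assignments. In the one-to-one case, each woman receives at most two men, and every man does at least as well as in the man-optimal stable matching.

The term $2p-2$ marks an exact threshold (Theorem 3). Fix $p$ and a bound $C\ge 3p+1$ on the capacities. The complexity of finding a stable unsplit assignment is then as follows.

| Congestion allowed on each machine | Complexity |
|---|---|
| $p-1,\dots,2p-3$ | P-complete |
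| $2p-2$ | NC-equivalent to stable marriage |
| $2p-1$ or more | in NC |

For single doctors and couples who must share a hospital, the three rows correspond to one, two and three extra positions. For unbounded capacities, a term that grows almost linearly with $c_j$ is necessary unless $\mathrm{CC}\subseteq\mathrm{NC}$ (Theorem 4).

The main difficulty is to obtain a guarantee for every agent. An error bound proportional to the size of the market says nothing about a particular machine. We therefore design a procedure whose errors are proportional to *the error of the solution it starts from*. It halves that error while changing each agent's size by a small relative amount. Logarithmically many applications leave no error at all, and we then round the resulting fractional assignment.

The closest earlier parallel and distributed algorithms either take polynomial time or leave blocking pairs. Feder, Megiddo and Plotkin [9] find an exact stable matching in parallel time roughly the square root of the input size. Floréen, Kaski, Polishchuk and Suomela [10] show that truncating the Gale-Shapley algorithm leaves few blocking pairs when lists are short. For arbitrary lists, Ostrovsky and Rosenbaum [17] use polylogarithmically many rounds and allow an $\varepsilon$ fraction of the acceptable pairs to block. Chang and Chatterjee [4] reduce this to constantly many rounds using shared randomness. We take from [17] the idea that proposals converge quickly when each list is cut into a few classes. On the sequential side, Cseh and Dean [7] give linear-time algorithms for the model of [8]. For couples with general preferences, Nguyen and Vohra [16] show that changing each quota by at most two restores stability, but Csáji [6] shows that finding such a solution is PPAD-hard.

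## 2 The Model

There are $n$ jobs and $m$ machines, together called *agents*, and $N=n+m$. Job $i$ has size $p_i$ and machine $j$ has capacity $c_j$. These are positive integers, and $p$ is an integer upper bound on the job sizes. The set of mutually acceptable pairs is $E$. Each agent strictly ranks its acceptable partners and prefers any of them to none. We write $j>_i j'$ if $i$ prefers $j$ to $j'$, and similarly for machines.

We use a PRAM with unit-cost arithmetic on numbers whose length is linear in that of the input numbers and in $\log(N/\varepsilon)$. An algorithm is *fast* if it is deterministic, uses $O(|E|+N)$ processors, and takes time polynomial in $\log N$ and $1/\varepsilon$. Since arithmetic is in NC, a fast algorithm is an NC algorithm whenever $1/\varepsilon$ is polylogarithmic in $N$. All norms are $\ell_1$ norms, $a^+=\max(a,0)$, and $b(S)=\sum_{v\in S}b_v$.

### 2.1 Fractional Assignment

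An *assignment* is a nonnegative vector $x$ on $E$ with $\sum_j x_{ij}\le p_i$ for each job $i$. Machine $j$ has *load* $x(j)=\sum_i x_{ij}$ and *congestion* $(x(j)-c_j)^+$. It is *saturated* if $x(j)\ge c_j$. An assignment with no congestion is *feasible*.

**Definition 1.** *An assignment $x$ is* stable *if, for every $(i,j)\in E$, at least one of the following holds:*

1. *all $p_i$ units of job $i$ are on machines $j'\ge_i j$;*
2. *machine $j$ is saturated, and $x_{i'j}=0$ for every $i'<_j i$.*

The definition also makes sense for rational data. Feasible stable assignments are the stable allocations of Baïou and Balinski [3]. For integer data there is an integer-valued feasible stable assignment that is *job-optimal*: each job weakly prefers it, lexicographically, to every other feasible stable assignment (see [3] and [8, Theorem 1]).

### 2.2 Unsplit Assignment

An assignment is *unsplit* if every $x_{ij}$ is $0$ or $p_i$. Stability then says that whenever job $i$ prefers machine $j$ to its own assignment, $j$ is saturated and prefers all of its jobs to $i$. As in [8], saturation refers to the original capacity.

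Allowing congestion does not by itself speed up the usual algorithm.

*Example 1.* Take $n$ unit jobs with identical complete lists, and $n$ machines of capacity one. Even if all free jobs propose simultaneously, one machine is filled per round. Letting each machine hold two jobs still requires $n/2$ rounds.

More generally, enlarging the capacities in advance just produces another instance of the same problem. The algorithm has to discover where the extra room is needed.

## 3 The Gale-Shapley Algorithm on Shuffled Lists

This section and the next concern fractional assignments and treat the two sides symmetrically. Each agent $v$ has a positive integer size $b_v\le B$, which for a machine is its capacity. We assume that $1/\varepsilon$ is an integer and is at least $2$. Set
$$\delta=\frac{\varepsilon}{\lambda},\qquad \gamma=\frac{\delta}{10^6\lambda},\qquad \theta=\frac{\gamma^2\delta}{28},\qquad \sigma=\frac{2N}{\theta},\qquad W=3\sigma B.$$
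Here $\lambda=O(\log(NB/\varepsilon))$ is an integer with $2^\lambda>NW$. Such an integer exists because $W$ is polynomial in $N$, $B$, $1/\varepsilon$ and $\lambda$.

We multiply every $b_v$ by $\sigma$. From now on $\delta b_v$ and $\gamma b_v$ are integers, $\theta b_v\ge 2N$, and $3b_v\le W$.

### 3.1 States, Quotas and Marks

Replace each acceptable pair by a *bundle* of $W$ parallel *links*, numbered $1,\dots,W$. Give each agent one further bundle of $W$ links that have only that agent as an end. These represent unused capacity. The *true list* of $v$ contains its bundles in order of preference, with the one-ended bundle last and each bundle in increasing order of number. Its length $\Lambda_v$ is less than $2^\lambda$.

A *state* $t$ gives each agent a position $t_v\in\{0,\dots,\Lambda_v\}$, and $v$ *accepts* the first $t_v$ links of its list. A link is *used* if all its ends accept it. The *load* $L_v(t)$ is the number of used links at $v$.

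We let the load that an agent wants depend on its position.

**Definition 2.** *A* quota *$g$ gives each agent a nonincreasing function $g_v:\{0,\dots,\Lambda_v+1\}\to\{0,\dots,3b_v\}$. Let $I_v(a)=[g_v(a+1),g_v(a)]$, and call $a$ a* jump *if this interval has positive length. In state $t$, agent $v$ is* deficient *if its load is below $I_v(t_v)$, and* overloaded *if its load is above $I_v(t_v)$. Its* violation *$\rho_v(t)$ is the distance from its load to this interval. A state with $\rho(t):=\sum_v\rho_v(t)=0$ is an* equilibrium.

To speed up proposals we reorder the lists. Each agent has a set of positions called *marks*, which includes $0$, $\Lambda_v$ and all jumps. If $a<a'$ are consecutive marks, the links in places $a+1,\dots,a'$ form a *cell*. Positions strictly between $a$ and $a'$ are *inside* that cell. The *shuffled list* sorts each cell by link number, breaking ties by the true order. The agent thus spreads its load evenly over the partners in a cell, as in the diversifying choice rule of Alkan and Gale [1].

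States and loads are defined for shuffled lists in the same way. We use two properties of shuffling. First, an agent positioned at a mark accepts the same links under either order. Second, each bundle still appears in increasing order of number, so its used links always form an initial segment.

The following lemma is a quantitative form of the rural hospitals theorem [18].

**Lemma 1.** *Let $t^*$ be an equilibrium for the true lists, with loads $L^*$. Let $t$ be any state, with loads $L$. If $t$ uses shuffled lists, let $H$ be the set of agents $v$ for which $t_v$ and $t^*_v$ are inside the same cell. If $t$ uses the true lists, let $H=\emptyset$. Then for any choice of $y_v\in I_v(t_v)$,*
$$\|y-L^*\|\le\|y-L\|+\sum_{v\in H}(L_v+L^*_v).\tag{1}$$
*Consequently,*
$$\|L-L^*\|\le 2\rho(t)+\sum_{v\in H}(L_v+L^*_v).\tag{2}$$

*Proof.* For $v\in H$ put $s_v=0$. There is no jump inside a cell, so $y_v=L^*_v$ for these agents. For $v\notin H$, let $s_v$ be the sign of $t_v-t^*_v$ if the positions differ, and the sign of $L^*_v-y_v$ otherwise. Since $g_v$ is nonincreasing, every agent satisfies $s_v(L^*_v-y_v)=|L^*_v-y_v|$.

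If $v\notin H$, the sets that $v$ accepts in the two states are nested according to the order of $t_v$ and $t_v^*$. For shuffled lists this holds because some mark lies weakly between the two positions.

Let $s(e)$ be the sum of $s_v$ over the ends of link $e$. Suppose $e$ is used in $t$ but not in $t^*$. Some end $u$ accepts it in $t$ only. If $u\notin H$, then $s_u=1$ and so $s(e)\ge0$. If $u\in H$, then $s(e)\ge-1$ and $e$ is counted in $L_u$. Symmetrically, a link used only in $t^*$ either has $s(e)\le0$, or has $s(e)\le1$ and is counted in $L^*_u$ for some $u\in H$. Summing over links gives
$$\sum_v s_v(L^*_v-L_v)\le\sum_{v\in H}(L_v+L^*_v).$$
Adding $\sum_v s_v(L_v-y_v)\le\|L-y\|$ proves (1). For (2), take $y_v$ to be the point of $I_v(t_v)$ nearest to $L_v$ and apply the triangle inequality. ∎

In particular, all equilibria for the true lists have the same loads, which we denote by $L^*(g)$. Their existence is shown next.

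### 3.2 Proposals and Rejections

A deficient agent may *advance*, increasing its position by one. An overloaded agent may *retreat*, decreasing its position by one. These steps are always possible, because the load is $0$ at position $0$ and at least $W$ at position $\Lambda_v$.

A step changes the set of used links by at most one link. By integrality, an advancing agent does not become overloaded and a retreating agent does not become deficient. The violation of the agent taking the step does not increase, and it falls by at least one if a link is gained or lost.

Fix a starting state $t^0$ with loads $L^0$. From now on $t^0_v$ is always a mark. Define
$$\varphi_v(\ell)=\big(g_v(t^0_v+1)+\delta b_v-\ell\big)^++\big(\ell-g_v(t^0_v)+\delta b_v\big)^+,\qquad \Phi=\sum_v\varphi_v(L^0_v).$$
An agent contributes nothing to $\Phi$ if its load lies in its interval with a margin of $\delta b_v$ on each side. All our error bounds are proportional to $\Phi$, regardless of the total size of the market.

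**Lemma 2.** *In any sequence of steps from $t^0$, with true or shuffled lists, the set $Z$ of agents that take a step satisfies $b(Z)\le\Phi/\delta$.*

*Proof.* Give agent $v$ the potential $\varphi_v(L_v)$ until just before its first step, and $\rho_v$ from then on. The total starts at $\Phi$ and stays nonnegative. At the moment of the switch, $v$ is deficient or overloaded, so the switch lowers the total by at least $\delta b_v$.

Both potentials are 1-Lipschitz in the load. A step that gains or loses a link therefore lowers the potential of one end by at least one and raises that of the other end by at most one. Other steps do not raise the total either. ∎

A *run* starts from $t^0$. First all overloaded jobs, and then all overloaded machines, retreat until they are no longer overloaded. The rest of the run has two halves, with the jobs proposing in the first and the machines in the second. Each half consists of *rounds* of the following form.

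1. Every deficient proposer advances until it is no longer deficient.
2. Every overloaded agent on the other side retreats until it is no longer overloaded.

Agents on the same side share no links, so their simultaneous steps may be regarded as sequential.

Nobody is overloaded between rounds, and the violation of the receiving side never increases from one round to the next. The total violation of the proposers does not increase either. Indeed, their initial violation bounds the number of links gained, which bounds the number of links lost, which bounds their final violation.

With the true lists, continue each half until no proposer is deficient. This terminates, since proposers only advance, and it ends in an equilibrium $t^*$. By Lemma 2,
$$b(\{v:t^*_v\ne t^0_v\})\le\Phi/\delta.\tag{3}$$
This long run is used only in the analysis. The algorithm performs *short runs*, which use shuffled lists with at most $q$ marks per agent and have $R$ rounds in each half, where
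$$T=\lambda/\theta,\qquad q=T+6,\qquad R=21q\lambda/\theta^2 .$$

**Lemma 3.** *A short run ends with no overloaded agent and with $\rho\le4\theta\Phi/\delta$.*

*Proof.* Consider one half. Call a round *heavy* for proposer $v$ if $v$ begins it with violation at least $\theta b_v$. In at most $q$ rounds does $v$ reach or pass a new mark. In any other heavy round, $v$ meets no jump. It therefore gains at least $\theta b_v$ links, all from one cell.

Let $k$ and $k'$ be the numbers of the first and last links gained in such a round. Let $d\le N$ be the number of bundles from which links are gained. Then $d(k'-k+1)\ge\theta b_v\ge2N$, so $k'-k\ge\theta b_v/(2d)$. After the advance, each of these bundles has at least $k$ used links, so $dk\le3b_v$. Together these give
$$k'\ge(1+\theta/6)\,k .$$
Link numbers are nondecreasing along a shuffled cell and are less than $2^\lambda$. Each cell therefore accounts for at most $6\lambda/\theta$ such rounds, and $v$ has at most $7q\lambda/\theta$ heavy rounds in all.

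The violation of $v$ at the start of a round is at most $3b_v$. Its sum over the $R$ rounds is thus at most $(R\theta+21q\lambda/\theta)b_v=2R\theta b_v$, and it is zero unless $v\in Z$. Since the proposers' total violation is nonincreasing, it ends at no more than $2\theta b(Z)\le2\theta\Phi/\delta$. The second half does not increase the violation of the jobs, so adding the two bounds completes the proof. ∎

### 3.3 Estimating Equilibrium Loads

A short run solves an instance with the wrong preferences. By Lemma 1, this affects the loads only through agents that stop inside the cell containing their true equilibrium position. If every agent splits the cell in which it stops, this can happen to each agent only a few times.

**Lemma 4.** *If $g$ has at most three jumps per agent, then $T$ short runs suffice to compute an integer vector $\hat L$ with $\|\hat L-L^*(g)\|\le\gamma^2\Phi$.*

*Proof.* Begin with marks at $0$, $\Lambda_v$, $t^0_v$ and the jumps. Perform $T$ short runs, each starting from $t^0$. After each run, an agent that stopped inside the cell with marks $a<a'$ adds the mark $\lfloor(a+a')/2\rfloor$. No agent ever has more than $q$ marks. Let $L^1,\dots,L^T$ be the final loads of the runs, and let $\hat L$ be their coordinatewise lower median.

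Fix an equilibrium $t^*$ satisfying (3), and let $H_r$ be the set in Lemma 1 for run $r$. Whenever $v\in H_r$, the cell containing $t^*_v$ is halved, so this happens at most $\lambda$ times. It never happens if $t^*_v=t^0_v$, because $t^0_v$ is a mark. Hence $\sum_r b(H_r)\le\lambda\Phi/\delta$.

All the loads involved are at most $3b_v$, so (2) and Lemma 3 give
$$\sum_{r=1}^T\|L^r-L^*(g)\|\le(8T\theta+6\lambda)\Phi/\delta=14T\theta\Phi/\delta.$$
In each coordinate, at least half of the runs err by at least as much as the median does. Thus $\|\hat L-L^*(g)\|\le28\theta\Phi/\delta=\gamma^2\Phi$. ∎

## 4 Computing Fractional Stable Allocations

We now turn estimates of loads into positions. Suppose an agent wants slightly more than its target before a certain position and slightly less after it. Its equilibrium load then reveals on which side of that position it lies. All agents can run a binary search in this way at once.

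Each such change of quota disturbs the equilibrium. We therefore first identify a set of agents whose total size is proportional to the current error, and let only those agents search.

**Lemma 5.** *Let $t^0$ be a state for the true lists. Let $y$ be an integer vector with $|y_v-b_v|\le(\frac12-\delta)b_v$ for all $v$, and put $U=\|L(t^0)-y\|$. With $O(\lambda T)$ short runs we can compute a state $t'$ for the true lists and an integer vector $y'$ such that*
$$|y'_v-y_v|\le\delta b_v\ \text{ for all }v,\qquad\|L(t')-y'\|\le U/2.$$

*Proof.* All runs start from $t^0$.

*Step 1: new targets.* Let $g^0_v(a)$ equal $y_v+\delta b_v$ for $a\le t^0_v$ and $y_v-\delta b_v$ for $a>t_v^0$. For this quota $\Phi=U$. Estimate $L^*(g^0)$ by Lemma 4, and obtain $y'$ by clipping each coordinate to $[y_v-\delta b_v,\,y_v+\delta b_v]$. The true value lies in this interval, so
$$\|y'-L^*(g^0)\|\le\gamma^2U.\tag{4}$$
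Note that $b_v/2\le y'_v\le3b_v/2$. Applying (1) to $t^0$ gives $\|y-L^*(g^0)\|\le U$, and hence $\|y'-y\|\le2U$.

Call $v$ *active* if $|y'_v-y_v|\ge\delta b_v/2$. The set $A$ of active agents satisfies $b(A)\le4U/\delta$.

*Step 2: binary search.* Each agent keeps a *window* $[l,h]$ of positions. Initially this is $[0,\Lambda_v]$ if $v$ is active and $[t^0_v,t^0_v]$ otherwise. With $\mu=\lfloor(l+h)/2\rfloor$, the windows define the quota
$$g_v(a)=\begin{cases}3b_v&a\le l,\\ y'_v+\gamma b_v&l<a\le\mu,\\ y'_v-\gamma b_v&\mu<a\le h,\\ 0&a>h.\end{cases}$$
Let $J_v=[y'_v-\gamma b_v,\,y'_v+\gamma b_v]$. The interval $I_v(a)$ meets $J_v$ when $l\le a\le h$, and is contained in $J_v$ when $l<a<h$. Outside the window it is $\{0\}$ or $\{3b_v\}$.

The windows of inactive agents will never change. For every quota of this form we thus have $\varphi_v(y_v)=0$ if $v$ is inactive, and $\varphi_v(y_v)\le 4b_v$ if $v$ is active. Hence $\Phi\le U+4b(A)\le17U/\delta$, and Lemma 4 estimates the equilibrium loads to within
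$$\xi:=17\gamma^2U/\delta.$$

Repeat the following $\lambda$ times. Compute an estimate $\hat L$ for the current quota. Each agent with $h-l\ge2$ replaces its window by $[l,\mu]$ if $\hat L_v\ge y'_v$, and by $[\mu,h]$ otherwise. Let $g^1,\dots,g^{\lambda+1}$ be the successive quotas defined by the windows. At the end every window has $h-l\le1$.

We claim that, for $0\le r\le\lambda$, an equilibrium $t^*$ of $g^r$ has total violation at most
$$\kappa:=59\gamma U/\delta$$
with respect to $g^{r+1}$. Write $L^*$ for its loads.

First let $r=0$. An active agent has violation at most $|L^*_v-y'_v|+\gamma b_v$. An inactive agent with $t^*_v=t^0_v$ has none. An inactive agent with $t^*_v\ne t^0_v$ has $|L^*_v-y_v|=\delta b_v$, and so $|L^*_v-y'_v|\ge\delta b_v/2$. Its violation is at most $3b_v\le(6/\delta)|L^*_v-y'_v|$. By (4), the total is at most $\gamma b(A)+6\gamma^2U/\delta\le\kappa$.

Now let $r\ge1$. Only agents whose windows change can have a violation, and they are active. Those with $|\hat L_v-L^*_v|\ge\gamma b_v$ contribute at most $3b_v$ each, hence at most $3\xi/\gamma$ in total. Consider any other such agent.

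- If it keeps $[l,\mu]$, then $L^*_v>y'_v-\gamma b_v$, which forces $t^*_v\le\mu$. If moreover $t^*_v\le l$, the new interval at $t_v^*$ contains the old one.
- If it keeps $[\mu,h]$, then $L^*_v<y'_v+\gamma b_v$, which forces $t^*_v\ge\mu$. If moreover $t^*_v\ge h$, the new interval at $t_v^*$ equals the old one.

In the remaining cases $l<t^*_v<h$ and $t^*_v$ belongs to the new window. Then $L^*_v\in J_v$ and the new interval meets $J_v$, so the violation is at most $2\gamma b_v$. The total is at most $2\gamma b(A)+3\xi/\gamma\le\kappa$, which proves the claim.

By (2), each change of quota moves the equilibrium loads by at most $2\kappa$. Together with (4), this gives
$$\Delta:=\|L^*(g^{\lambda+1})-y'\|\le\gamma^2U+2(\lambda+1)\kappa\le5\lambda\kappa.$$

*Step 3: the new state.* Perform one short run for $g^{\lambda+1}$, with marks $0,\Lambda_v,t^0_v,l,h$. It ends in a state $\tilde t$ with loads $\tilde L$, and $\rho(\tilde t)\le\xi$ by Lemma 3.

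Compare $\tilde t$ with an equilibrium of $g^{\lambda+1}$. Every position in a window is now a mark. An agent in the set $H$ of Lemma 1 therefore has its equilibrium position outside its window. Its equilibrium load is $0$ or $3b_v$, which is at distance at least $b_v/2$ from $y'_v$. So $b(H)\le2\Delta$, and (2) yields
$$\|\tilde L-y'\|\le13\Delta+2\xi.$$

Let $Y$ be the set of agents for which $\tilde t_v$ is outside the window. Each of them satisfies $b_v/2\le|\tilde L_v-y'_v|+\rho_v(\tilde t)$, so $b(Y)\le26\Delta+6\xi$. Put $t'_v=0$ for $v\in Y$ and $t'_v=\tilde t_v$ otherwise. All these positions are marks, so $t'$ has the same loads for the true and shuffled lists.

Passing from $\tilde t$ to $t'$ removes at most $3b(Y)$ used links, each with at most two ends. Since $\xi\le\kappa$,
$$\|L(t')-y'\|\le169\Delta+38\xi\le883\lambda\kappa=\frac{883\cdot59}{10^6}\,U\le U/2.\qquad∎$$

Repeated halving eliminates the error. The next theorem is stated in terms of the original, unscaled sizes.

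**Theorem 1.** *Let the agents have positive integer sizes $b_v\le B$, and let $1/\varepsilon\ge2$ be an integer. We can compute sizes $b'_v$ with $|b'_v-b_v|\le\varepsilon b_v$ for every $v$, together with a feasible stable fractional assignment for the sizes $b'$. The algorithm is deterministic, uses $O(|E|+N)$ processors, and takes time polynomial in $\log(NB)$ and $1/\varepsilon$.*

*Proof.* In the scaled instance, start with $t=0$ and $y=b$. The error $\|L(t)-y\|$ is less than $2^\lambda$. Apply Lemma 5 a total of $\lambda$ times. Before each application $|y_v-b_v|\le(\lambda-1)\delta b_v=(\varepsilon-\delta)b_v$, as the lemma requires. At the end the error is an integer less than one. Thus $L(t)=y$, and $|y_v-b_v|\le\varepsilon b_v$ for every $v$.

Put $b'_v=y_v/\sigma$, and let $x_{ij}$ be the number of used links between $i$ and $j$, divided by $\sigma$. This assignment is feasible for $b'$. Every load is less than $W$, so for each $(i,j)\in E$ one of the two ends does not accept the last link of their bundle. That end accepts no link to a worse partner and no one-ended link. It is therefore filled by partners at least as good as the other end, as Definition 1 requires.

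For the implementation, we represent an accepted prefix by the number of links it takes from each bundle. Given a position, an agent finds these counts by locating its cell, performing a binary search on the link number, and resolving ties with a prefix sum. Its load is the sum over bundles of the smallest count among the bundle's ends. With the other side fixed, $L_v-g_v(t_v+1)$ and $L_v-g_v(t_v)$ are nondecreasing in $t_v$. A second binary search therefore finds where an advance or retreat stops.

With one processor per bundle end, a round takes time polynomial in $\lambda/\varepsilon$. The number of rounds is $O(\lambda^2TR)=O(\lambda^{25}/\varepsilon^{12})$. ∎

The algorithm never needs to know $U$ or $\Phi$. If the agents know $N$, $B$ and $\varepsilon$, it is a distributed protocol with $O(\lambda^{25}/\varepsilon^{12})$ rounds in which acceptable partners exchange messages of $O(\lambda)$ bits.

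## 5 Computing Unsplittable Stable Allocations

Moving each job wholly onto a machine that it already uses creates no blocking pair. To preserve saturation as well, we need a rounding that controls loads from both sides. The next lemma combines standard tools: the slots of Shmoys and Tardos [19], Euler partitions [11], and Alon's device of driving out a small weight of unwanted edges [2].

Let $z_{ij}$ denote the fraction of job $i$ placed on option $j$. An option is an acceptable machine or $\emptyset$, meaning unassigned, so $\sum_jz_{ij}=1$. Write $X_j=\sum_ip_iz_{ij}$.

**Lemma 6.** *Given rational fractions $z$ with a common denominator, we can give each job $i$ one option $j$ with $z_{ij}>0$ so that every machine's load differs from $X_j$ by less than $p$. If all jobs have size one, at most $\lceil\sum_{j\ne\emptyset}(X_j-1)^+\rceil$ machines receive more than one job. This takes $O(\log^2N)$ arithmetic steps on $O(|E|+N)$ processors.*

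*Proof.* For each option, lay out its fractions consecutively in nonincreasing order of job size, and cut them into *slots* of weight one. Only its last slot can fail to be full. This gives a weighted bipartite graph of jobs and slots with $F=O(|E|+n)$ edges. We seek a matching that covers all jobs and all full slots.

Such a matching has the required loads. Let $p_s^+$ and $p_s^-$ be the largest and smallest job sizes in slot $s$. The load of a full slot changes by at most $p_s^+-p_s^-$. That of a partial slot changes by less than $p_s^+$. Since $p_{s+1}^+\le p_s^-$ and all sizes are positive, these changes sum to less than $p$ on each machine.

To find the matching, choose $r=O(\log N)$ with $2F(m+2)<2^r$, and round all weights down to multiples of $2^{-r}$. Add a dummy slot joined to every job and a dummy job joined to every slot, with weights that bring each real vertex to weighted degree one. The degrees of the two dummies differ by an integer, so one more edge between them makes both degrees integral.

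Call an edge *bad* if it joins a dummy to a real job or to a full slot. Charge $m+2$ per unit of weight on bad edges. Charge $1$ per unit on edges from real jobs to the second slot of a machine. The bad edges have weight at most $2F2^{-r}$, so they cost less than $1$, and the total cost is less than $m+1$.

For $k=r,\dots,1$, consider the edges whose weights are odd multiples of $2^{-k}$. An even number of them meet each vertex. Pairing them at the vertices partitions them into closed trails, which have even length and can be traced by pointer jumping. On each trail, alternately add and subtract $2^{-k}$, in whichever of the two ways does not increase the cost. Degrees are preserved, and no new edge becomes positive.

At the end all weights are integers and the cost is still less than $m+1$, so no bad edge is used. This gives the matching. The number of second slots used is less than one plus their original total weight, which proves the statement about unit jobs. ∎

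We now aim each machine at a fractional load slightly above $c_j+p-1$. This margin keeps it saturated after rounding. It also gives every job the guarantee of [8].

**Theorem 2.** *For every instance and every $0<\varepsilon\le1$, a fast algorithm computes a stable unsplit assignment with the following properties.*

1. *Every machine $j$ has congestion at most $2p-2+\lceil\varepsilon(c_j+p)\rceil$.*
2. *If job $i$ uses machine $j$ in some feasible stable fractional assignment, then $i$ is assigned to a machine $j'\ge_i j$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Put
$$\bar c_j=\min(c_j,np),\quad d_j=\bar c_j+p,\quad \tau_j=\bar c_j+p-1+\frac{\varepsilon d_j}{2},\quad \eta=\frac{\varepsilon}{20},\quad u=\frac{\eta p}{n}.$$
Apply Theorem 1 with accuracy $\eta$ to the sizes $b_i=\lceil p_i/u\rceil$ and $b_j=\lceil\tau_j/u\rceil$. These are $O(n^2/\varepsilon)$, so the computation is fast. Let $x$ and $b'$ be its output, and call machine $j$ *full* if $x(j)=b'_j$.

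Consider the fractions $x_{ij}/b'_i$, with the remainder of each job placed on $\emptyset$. We have $ub_i-u\le p_i\le ub_i$ and $\tau_j\le ub_j\le\tau_j+u\le2d_j$. Hence every machine satisfies
$$\sum_i p_i\frac{x_{ij}}{b'_i}\le ub_j\frac{1+\eta}{1-\eta}\le\tau_j+7\eta d_j,$$
and every full machine satisfies
$$\sum_i p_i\frac{x_{ij}}{b'_i}\ge ub_j\frac{1-\eta}{1+\eta}-nu\ge\tau_j-4\eta d_j.$$

For each job, round the partial sums of its fractions down to multiples of $\eta/n$. The resulting fractions $z$ have a common denominator and still sum to one. No new entry is positive, and each load has changed by at most $\eta p$. Since $8\eta<\varepsilon/2$, every machine has $X_j\le c_j+p-1+\varepsilon(c_j+p)$, and every full machine has $X_j>\bar c_j+p-1$. As $X_j\le np$, a full machine has $\bar c_j=c_j$.

The stability of $x$ now gives the following for every $(i,j)\in E$.

> $(*)$ Either $z$ places all of job $i$ on machines $j'\ge_i j$, or $X_j>c_j+p-1$ and $z_{i'j}=0$ for every $i'<_j i$.

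Round $z$ by Lemma 6. The resulting loads are integers. Each is less than $c_j+2p-1+\varepsilon(c_j+p)$, which gives property 1. If $X_j>c_j+p-1$, the load exceeds $c_j-1$, so $j$ is saturated. Thus $(*)$ implies stability.

For property 2, it suffices to compare with the job-optimal feasible stable assignment $w$, which is integer-valued. Call job $i$ a *witness* for machine $j$ if $w_{ij}>0$ but $z$ does not place all of $i$ on machines $j'\ge_i j$. Let $S$ be the set of machines that have a witness, and fix a witness $i_j$ for each. We must show that $S$ is empty.

Suppose $j\in S$, $z_{hj}>0$ and $h\ne i_j$. By $(*)$, $h>_j i_j$. Since $w$ is stable and $w_{i_jj}>0$, it places all of $h$ on machines $j'\ge_h j$. Each such machine that $h$ uses in $w$ is either $j$ or has $h$ as a witness. So $w$ places all of $h$ in $S$.

Consequently, if $w$ does not place all of a job $h$ in $S$, then $h=i_j$ for every $j\in S$ with $z_{hj}>0$. For these machines $w_{hj}\ge1$, so $p_hz_{hj}\le w_{hj}+p-1$. Summing over all jobs gives
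$$\sum_{j\in S}X_j\le\sum_{j\in S}w(j)+|S|(p-1)\le\sum_{j\in S}(c_j+p-1).$$
By $(*)$, however, $X_j>c_j+p-1$ for each $j\in S$. Hence $S$ is empty. ∎

**Corollary 1.** *For a stable marriage instance with $m$ women and any $0<\varepsilon\le1$, a fast algorithm finds a stable assignment in which no woman has more than two men and at most $\lceil\varepsilon m\rceil$ women have two. Every man does at least as well as in the man-optimal stable matching.*

*Proof.* Apply Theorem 2 with $p=c_j=1$ and accuracy $\varepsilon/2$. Then $X_j\le1+\varepsilon$ for every $j$, and Lemma 6 bounds the number of women with two men. ∎

## 6 The Congestion Threshold

Theorem 2 uses about twice the congestion of the sequential algorithm. We now show that this is necessary under the usual conjectures. When congestion is at most $2p-3$, a machine can be forced to reject more load than it receives. This allows a signal to be amplified and then copied.

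Let $\mathrm{USA}(p,C,K)$ be the problem of finding a stable unsplit assignment with congestion at most $K$ on every machine, given job sizes at most $p$ and capacities at most $C$. For $K\ge p-1$, the algorithm of [8] solves it in polynomial time (see also [7]).

**Theorem 3.** *Fix integers $p\ge1$, $C\ge3p+1$ and $K\ge p-1$.*

1. *If $K\ge2p-1$, then $\mathrm{USA}(p,C,K)$ is in NC.*
2. *If $K=2p-2$, it is equivalent under NC reductions to finding a stable marriage.*
3. *If $K\le2p-3$, it is P-complete. Hardness holds even if all sizes are $1$ or $p$, each job lists at most two machines, and all machines follow one common ranking.*

*Proof.* Part 1 is Theorem 2 with $\varepsilon=1/(C+p)$.

For part 2, take a marriage instance and give every man size $p$ and every woman capacity $1$. A machine's load may be at most $2p-1$, so it holds at most one job. The solutions are exactly the stable matchings.

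Conversely, replace job $i$ by $p_i$ men and machine $j$ by $c_j+p-1$ women, ranking the copies of each agent consecutively. A stable matching of this instance gives a feasible stable fractional assignment for the capacities $c_j+p-1$, since a pair violating Definition 1 would have copies that block. Round it by Lemma 6. Every load changes by at most $p-1$. Congestion is therefore at most $2p-2$, and machines that were saturated keep load at least $c_j$. The result is stable.

For part 3 we use the following gadget, with integer parameters $a\ge0$ and $V\ge2p$. A machine $j$ has capacity $c=a+V-p+1$. Its *own jobs* rank it first and have total size $V$. In $j$'s order, they are one job of size $p$, then $V-2p$ unit jobs, then another job of size $p$. All other jobs that list $j$ are *visitors*, and $j$ ranks them above its own jobs. A visitor *arrives* if it is not assigned to a machine that it prefers to $j$. Let $Q$ be the total size of the arriving visitors. Every solution has two properties.

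- *If $Q\le a$, all own jobs are on $j$.* Otherwise $j$ is saturated by jobs ranked above some own job. These have total size at most $Q+V-p<c$, a contradiction.
- *If $Q\ge a+V-1$, no own job is on $j$.* Otherwise stability puts all arriving visitors and the first own job on $j$. The load is then at least $Q+p\ge c+2p-2>c+K$, a contradiction.

We reduce from the monotone circuit value problem with fan-in two and fan-out at most two, which is P-complete [13]. A wire is represented by jobs of total size $2p$. All of them arrive at the gate it enters if the wire is true, and none arrive if it is false. A wire leaving a true input consists of jobs that list only the first machine of that gate. For a false input, the jobs are omitted.

Each gate is a chain of gadgets $j_0,\dots,j_{2p}$, where $j_k$ has $V=2p+k$. The two incoming wires are the visitors of $j_0$, which has $a=0$ for an OR gate and $a=2p$ for an AND gate. Thus $j_0$ rejects all its own jobs if the gate is true and keeps them all otherwise.

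For $k\ge1$, machine $j_k$ has $a=0$ and is the second choice of the own jobs of $j_{k-1}$. The size arriving at $j_k$ is either $0$ or $2p+k-1=V-1$, so $j_k$ behaves in the same way. The own jobs of $j_{2p}$ split into two groups, each with one job of size $p$ and $p$ unit jobs. These are the outgoing wires, and their second choices are the first machines of the gates they enter, if any.

All capacities are at most $3p+1$. For the common ranking, put the jobs of input wires first, followed by the own jobs of the machines in topological order. The construction is in NC. By induction, the circuit is true exactly when the last machine of its output gate rejects its own jobs. ∎

Part 1 also holds, with the same proof, when $C$ and $p$ are polylogarithmic in $N$. It does not extend to all capacities unless $\mathrm{CC}\subseteq\mathrm{NC}$.

**Theorem 4.** *For each fixed $0\le\alpha<1$, finding a stable unsplit assignment with congestion at most $c_j^\alpha$ on every machine $j$ is CC-hard, even for unit jobs and polynomially bounded capacities.*

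*Proof.* It is CC-hard to decide whether a given vertex is covered by the lexicographically first maximal matching of a bipartite graph [5]. That matching, $\nu$, is stable when all agents rank their neighbors by index. Regard the given vertex as a man $i_0$, and let $m$ be the number of women.

Choose a polynomially bounded integer $r>mr^\alpha$. Replace each man by $r$ consecutively ranked unit jobs, and give each woman capacity $r$. We show that, in any solution, all copies of $i_0$ are assigned if and only if $\nu$ matches $i_0$.

Suppose $i_0$ is single in $\nu$. Let $S$ be the set of women who hold a copy of a man who prefers them to his outcome in $\nu$. Each $j\in S$ has a partner in $\nu$ whom she prefers to that man. By stability, all $r$ copies of this partner are on $j$ or on women he prefers to $j$, and hence in $S$. These copies occupy $r|S|$ places in $S$. Every assigned copy of $i_0$ is also in $S$, so there are at most $|S|r^\alpha<r$ of them.

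For the converse, let $D$ be the set of men matched by $\nu$ who have a copy that is unassigned or placed worse than their partner in $\nu$. For $i\in D$, the woman $\nu(i)$ holds at least $r$ copies of $i$ and of men she prefers to him. Since $\nu$ is stable, those other men belong to $D$ too. Hence at least $r|D|$ copies of men in $D$ are assigned, which is all of them. So no man matched by $\nu$ has an unassigned copy. ∎

## 7 Conclusion

The congestion that restores existence in the unsplittable stable marriage problem also determines its parallel complexity. For bounded sizes and capacities, $p-1$ extra units per machine suffice for existence and $2p-1$ suffice for an NC algorithm. The latter cannot be reduced unless stable marriage itself is in NC. Several questions remain.

**Running time:** The exponents in Theorem 1 are large, and the algorithm is not practical as stated. Theorem 4 rules out polylogarithmic dependence on $1/\varepsilon$ unless $\mathrm{CC}\subseteq\mathrm{NC}$. Is nearly linear dependence on $1/\varepsilon$ possible while keeping the guarantee for every machine?

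**Distributed rounding:** The fractional algorithm only passes short messages between acceptable partners, but Lemma 6 follows trails that may be long. Can the congestion bound of Theorem 2 be achieved by such messages in polylogarithmically many rounds for fixed $\varepsilon$?

**Unrelated machines:** Lemmas 1 and 2 use the fact that a unit of load counts equally at both ends of a link. Which models with machine-dependent job sizes still admit fast algorithms?
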